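\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\textnormal{var}\{\hat a_N\}}
\newcommand{\Dev}{\P(\hat a_N-a_0>\eps)}

\title{Matching upper and lower bounds on the deviation and variance\\ of least squares in first order autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finite-sample accuracy of least squares in a Gaussian first order autoregression. We give a closed-form expression that equals the deviation probability up to an absolute constant factor, for every pole, every threshold and every sample size. We then bound the variance from both sides for all sample sizes $N\geq4$, which is the whole range in which it is finite. The variance bounds have the exact leading constant, and they give the correct order uniformly in the pole $a_0$. For stable processes the leading term is the Cram\'er--Rao value. For unstable processes it is an explicit multiple of $\sqrt N|a_0|^{-N}$.
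\end{abstract}

\section{Introduction}

The first order autoregressive, or AR(1), process is the simplest model in which a dynamical system must be learned from its own trajectory. The limit laws of the least squares estimate are classical for both stable and unstable poles \cite{mann,white58}. A limit law, however, does not say how likely a given error is after $N$ observations. In the unstable case it does not even suggest the size of the variance, because the limit is a Cauchy distribution.

Gonz\'alez and Rojas \cite{gr} gave finite-sample upper bounds on the deviation probability and on the variance that depend explicitly on the pole. Their simulations show a gap between these bounds and the true values. Our aim is to close it. The contributions are as follows:
\begin{itemize}
\item We find the deviation probability in closed form, up to an absolute factor. One statement covers stable, marginally stable and unstable poles, and all thresholds and sample sizes (Theorem~\ref{t1}).
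\item For stable processes, we prove that the variance is $(1-a_0^2)/N+O(N^{-2})$, with explicit constants that are uniform in $a_0$. We also find its order at any distance from the unit circle (Theorem~\ref{t2}).
\item For unstable processes, we replace the rate $|a_0|^{-2N/5}$ of \cite{gr} by the true rate $\sqrt N|a_0|^{-N}$, with the exact constant and explicit error terms (Theorem~\ref{t3}).
\end{itemize}

Section~\ref{s:prior} reviews earlier results and Section~\ref{s:problem} fixes the setting. Section~\ref{s:prelim} collects our tools. The deviation bounds are proved in Section~\ref{s:dev}, and the variance bounds in Sections~\ref{s:stable} and~\ref{s:unstable}. Section~\ref{s:concl} concludes, and three technical steps are proved in Section~\ref{s:supp}.

\section{Relation to prior work}\label{s:prior}

The deviation bounds of \cite{gr} decay as $\lambda_2^{-N/4}$, where $\lambda_2$ is the larger root of $z^2-(1+a_0^2+\eps^2)z+a_0^2$. For $N\geq7$, that paper bounds the variance in the stable case by
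\begin{equation}\label{old}
\frac{8}{N-6}-\frac{8a_0^2}{N+2},
\end{equation}
and in the unstable case by a quantity of order $|a_0|^{-2N/5}$. A deviation bound that does not involve the pole is given in \cite{bt}, and upper and lower bounds on the scalar sample complexity are given in \cite{simchowitz}. Closest to our Theorem~\ref{t1} is the work of Tian and Kostina \cite{tk}. For $a_0>1$ they applied Chernoff's inequality with the exact moment generating function, and obtained upper bounds whose limiting exponents are those found below. For stable processes the exponent is the large deviation rate of \cite{bgr}; see \cite{bercu} for the Yule--Walker estimate at all poles. Thus the exponents are not new. What Theorem~\ref{t1} adds is the prefactor and a matching lower bound, both uniform in all parameters.

Prefactors have been obtained in asymptotic regimes. Sharp large deviations at fixed parameters are known for the stable Yule--Walker estimate \cite{bgl} and for the Ornstein--Uhlenbeck process \cite{bcs}. Saddlepoint approximations for least squares appear in \cite{phillips,lieberman}, and their relative error in the far tail, at fixed $N$, is analyzed in \cite{bp}.

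For the variance, expansions at a fixed stable pole and exact integral formulas are classical \cite{white61,vs}. Le Breton and Pham \cite{lp} used such a formula to find the asymptotic bias, also for unstable poles, and Theorem~\ref{t3} is a non-asymptotic second-moment counterpart of their result. Recently, Zhou and Tu \cite{zt} bounded the mean squared error for stable vector processes with more general noise. Their bounds match the asymptotic variance up to a constant factor, once the sample size exceeds a system-dependent threshold. In the scalar Gaussian case, Theorem~\ref{t2} has constant one and needs only $N\geq 4$.

\section{Problem formulation}\label{s:problem}

We observe $y_1,\dots,y_N$, where
\begin{equation}\label{model}
y_t=a_0y_{t-1}+e_t\quad(t\geq2),\qquad e_t\sim\mathcal N(0,\sigma^2),\qquad y_1\sim\mathcal N(0,v\sigma^2),\quad v\geq1,
\end{equation}
and $y_1,e_2,e_3,\dots$ are independent. The two settings of \cite{gr} are the stationary one, $|a_0|<1$ and $v=1/(1-a_0^2)$, and the zero initial condition $y_0=0$, for which $v=1$. With $n=N-1$, the least squares estimate satisfies
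\[
\hat a_N-a_0=\frac MS,\qquad M=\sum_{t=1}^ny_te_{t+1},\qquad S=\sum_{t=1}^ny_t^2 .
\]
This ratio is scale invariant, so we take $\sigma=1$.

We study $\Dev$ and the mean squared error $\V:=\E[(\hat a_N-a_0)^2]$, which we call the variance as in \cite{gr}. The error is not symmetric in general. However, the map $y_t\mapsto(-1)^ty_t$ changes the signs of $a_0$ and $\hat a_N$, so the lower tail at $a_0$ is the upper tail at $-a_0$. Conditioning on $y_1,\dots,y_n$ gives $\V\geq\E[y_n^2/S^2]$. This integrand is homogeneous of degree $-2$ on $\mathbb R^n$, so the variance is infinite for $N\leq3$.

We write $A\lesssim B$ if $A\leq CB$ for an \emph{absolute} constant $C$, which depends on none of $a_0,v,\eps,N$. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

\section{Preliminaries: Change of measure}\label{s:prelim}

Let $\E_b$ be the expectation when the pole is $b$ and the law of $y_1$ is left unchanged. The likelihood ratio of the pole $a_0+\theta$ with respect to $a_0$ is
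\begin{equation}\label{lr}
\exp\{\theta M-\theta^2S/2\}.
\end{equation}
This reduces both of our problems to the function
\[
D(b,s)=\big(\E_b[e^{-sS/2}]\big)^{-2},\qquad s\geq0.
\]
Let $\lambda\geq\mu$ be the roots of $z^2-(1+b^2+s)z+b^2$. They satisfy
\[
\lambda\mu=b^2,\qquad(\lambda-1)(1-\mu)=s,\qquad0\leq\mu\leq1\leq\lambda .
\]
For $s>0$, put
\[
w=\frac{1-\mu}{\lambda-\mu}=\frac{s}{s+(\lambda-1)^2},\qquad
d_k=w\lambda^{k+1}+(1-w)\mu^{k+1},\qquad
U_k=\sum_{j=0}^k\lambda^{k-j}\mu^j .
\]
The following determinant calculation is standard \cite{white58,gr}.

\begin{proposition}\label{p1}
For $s>0$,
\begin{equation}\label{D}
D=vd_n-(v-1)d_{n-1}=d_n+(v-1)sU_{n-1},\qquad d_n=1+s(U_0+\dots+U_{n-1}).
\end{equation}
Moreover, let $F(\lambda,s)=\lambda^n(1+v(\lambda-1))\,s/(s+(\lambda-1)^2)$. Then
\begin{equation}\label{DF}
(1-\lambda^{-n})F(\lambda,s)\leq D\leq1+F(\tilde\lambda,s)\qquad\text{for every }\tilde\lambda\geq\lambda .
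\end{equation}
\end{proposition}

\begin{proof}
Let $\mathbf R$ be the covariance matrix of $(y_1,\dots,y_n)$ under $\E_b$. Then $D=\det(\mathbf I+s\mathbf R)=v\det(\mathbf R^{-1}+s\mathbf I)$. For $v=1$, the matrix $\mathbf R^{-1}$ is tridiagonal, with diagonal $(1+b^2,\dots,1+b^2,1)$ and off-diagonal entries $-b$. The trailing minors of $\mathbf R^{-1}+s\mathbf I$ start with $1$ and $1+s$, and they obey the linear recursion with characteristic roots $\lambda,\mu$. Hence they equal $d_k$. The differences $d_k-d_{k-1}$ obey the same recursion and start with $s$ and $s(\lambda+\mu)$, so they equal $sU_{k-1}$. A general $v$ adds $1/v-1$ to the first diagonal entry, which gives \eqref{D}.

Since $sU_{n-1}=(\lambda-1)w(\lambda^n-\mu^n)$ and $0\leq\mu\leq1$, we obtain \eqref{DF} for $\tilde\lambda=\lambda$. If $\lambda$ increases at fixed $s$, then $\mu=1-s/(\lambda-1)$ increases, and $D$ does not decrease by \eqref{D}. This gives the general case.
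\end{proof}

Now fix $\eps>0$ and let $Q=M-\eps S$, so that $\Dev=\P(Q>0)$. For $\theta\in[0,2\eps]$, \eqref{lr} gives
\begin{equation}\label{mgf}
\E[e^{\theta Q}]=D_\theta^{-1/2},\qquad D_\theta:=D\big(a_0+\theta,\ s(\theta)\big),\qquad s(\theta):=\theta(2\eps-\theta).
\end{equation}
Chernoff's inequality uses only the maximum of $D_\theta$. The classical tilting argument \cite{br} shows that what it loses is the relative width of the peak.

\begin{proposition}\label{p2}
Let $D_*=\max_\theta D_\theta$, and for $K\geq2$ let $I_K=\{\theta\in[0,2\eps]:D_\theta\geq D_*/K\}$. Then, with constants that depend only on $K$,
\[
\Dev\asymp\frac1{\sqrt{D_*}}\,\frac{|I_K|}{\max I_K}.
\]
\end{proposition}

\begin{proof}
Write $Q=\frac12\sum\kappa_i\xi_i^2$ with independent standard normal $\xi_i$. Then $D_\theta=\prod(1-\theta\kappa_i)$, and all factors are positive on $[0,2\eps]$. So $D_\theta$ is strictly log-concave there, and it equals $1$ at both ends. It has an interior maximizer $\theta_*$, and $I_K$ is an interval.

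The numbers $\nu_i=\theta_*\kappa_i/(1-\theta_*\kappa_i)$ exceed $-1$, and they sum to zero because $\theta_*$ is a critical point. Put $\tau^2=\sum\nu_i^2$ and $X=\frac12\sum\nu_i\xi_i^2$. Tilting by $e^{\theta_*Q}$ and applying Proposition~\ref{p4} of Section~\ref{s:supp} gives
\[
\P(Q>0)=D_*^{-1/2}\,\E[e^{-X}\mathbf 1_{X>0}]\asymp D_*^{-1/2}/(1+\tau).
\]
For $\theta=\theta_*(1+h)\in[0,2\eps]$ we have $D_\theta/D_*=\prod(1-\nu_ih)$. Since $\log(1-z)\geq-z-z^2$ for $|z|\leq\frac12$, this product is at least $\frac12$ when $\tau|h|\leq\frac12$. Since $\log(1-z)\leq-z-z^2/(2+2|z|)$ for $z<1$, it is at most $\exp\{-\tau^2h^2/(2+2\tau|h|)\}$. Therefore $\min\{1,1/(2\tau)\}\leq|I_K|/\max I_K\leq\min\{1,C_K/\tau\}$.
\end{proof}

For the variance we differentiate the likelihood, a device familiar from continuous time \cite[Chap.~17]{ls}. The function $D$ depends on $b$ only through $\beta=b^2$. Derivatives in $\beta$ are always taken with $s$ and $v$ fixed.

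\begin{proposition}\label{p3}
Let $D$ and $\ell=\partial_\beta\log D$ be evaluated at $\beta=a_0^2$. Then $\ell\geq0$ and
\begin{equation}\label{vint}
\int_0^\infty\frac{s\beta\ell^2}{4\sqrt D}\,ds\ \leq\ \V\ \leq\ \int_0^\infty\Big(\frac12+\frac s4\min\{2\beta\ell^2,\ \beta\ell^2+\ell\}\Big)\frac{ds}{\sqrt D}.
\end{equation}
\end{proposition}

\begin{proof}
For $f$ of at most polynomial growth, differentiating \eqref{lr} at $b=a_0$ gives
\begin{equation}\label{score}
\E[Mf(S)]=\partial_b\E_b[f(S)],\qquad\E[(M^2-S)f(S)]=\partial_b^2\E_b[f(S)].
\end{equation}
In particular,
\[
\E[Me^{-sS/2}]=-\frac{a_0\ell}{\sqrt D},\qquad
\E[(M^2-S)e^{-sS/2}]=\frac{3\beta\ell^2-\ell-2\beta\,\partial^2_\beta D/D}{\sqrt D}.
\]
By Tonelli's theorem, $\V=\frac14\int_0^\infty s\,\E[M^2e^{-sS/2}]\,ds$. The lower bound follows from the first identity and the Cauchy--Schwarz inequality.

By the Markov property, each principal minor of $\mathbf R$ is a product of one variance and several conditional variances, all of which are polynomials in $\beta$ with nonnegative coefficients. Hence $D=\det(\mathbf I+s\mathbf R)$ is such a polynomial too. This gives $\ell\geq0$ and $\partial^2_\beta D\geq0$. By Cauchy--Schwarz, it also gives $\beta\,\partial_\beta^2D/D\geq\beta\ell^2-\ell$. The numerator in the second identity is therefore at most $3\beta\ell^2-\ell$ and at most $\beta\ell^2+\ell$, and so at most their mean $2\beta\ell^2$. Finally, $\frac14\int s\,\E[Se^{-sS/2}]\,ds=\E[1/S]=\frac12\int D^{-1/2}ds$.
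\end{proof}

\section{Deviation bounds for stable and unstable AR(1) processes}\label{s:dev}

Let $x=a_0+\eps$ be the level that the estimate must exceed, and let $m=|x|+\eps$. Define $\Lambda$, $\alpha$ and $\omega$ by
\[
\renewcommand{\arraystretch}{2.3}
\begin{array}{c|ccc}
&\Lambda&\alpha&\omega\\\hline
m|x|\leq1&\ 1+\dfrac{\eps^2}{1-x^2}\ &\ \eps+\dfrac{x\eps^2}{1-x^2}\ &\Lambda\sqrt{\dfrac{1-x^2}{N}}\\
m|x|>1&m^2&\eps+\eps\,\mathrm{sgn}\,x&\dfrac{m(m^2-1)}{N(m|x|-1)+\sqrt{N(m^2-1)}}
\end{array}
\]
and set
\[
W=\min\{\eps,\omega\},\qquad\bar s=(\alpha+W)(2\eps-\alpha+W),\qquad
G=\frac{\Lambda^{N-1}\,(1+v(\Lambda-1))}{1+(\Lambda-1)^2/\bar s}.
\]
To interpret these quantities, let $\lambda(\theta)$ be the root $\lambda$ along the path \eqref{mgf}. Then $\Lambda$ is its maximum, $\alpha$ is the maximizer, and $W$ is the width of the peak of $\lambda(\theta)^N$.

\begin{theorem}\label{t1}
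Consider the process \eqref{model} with any $a_0\in\mathbb R$ and $v\geq1$. For all $\eps>0$ and $N\geq2$,
\begin{equation}\label{main}
\Dev\asymp
\begin{cases}
\big(1+v\min\{N\eps^2,\Lambda-1\}\big)^{-1/2}&\text{if }\Lambda\leq\dfrac N{N-1},\\[3mm]
\min\Big\{1,\ \dfrac{W}{(\alpha+W)\sqrt G}\Big\}&\text{if }\Lambda>\dfrac N{N-1}.
\end{cases}
\end{equation}
In addition, with explicit constants,
\begin{equation}\label{explicit}
\Dev\leq2\sqrt{1+N(\Lambda-1)^2/\eps^2}\ \Lambda^{-N/2}.
\end{equation}
\end{theorem}

\begin{proof}
By Fact~\ref{f1}, $\lambda(\theta)$ is concave on $[0,2\eps]$, with maximum $\lambda(\alpha)=\Lambda$. At $\theta=(1-1/N)\alpha+\eps/N$, concavity gives $s\geq\eps^2/N$ and $\lambda^N\geq(1-1/N)^N\Lambda^N\geq\Lambda^N/4$. Since $\Dev\leq D_\theta^{-1/2}$ and $D_\theta\geq w\lambda^N$, we obtain \eqref{explicit}.

\smallskip\noindent\emph{Case 1: $\Lambda\leq N/(N-1)$.} Here $\Lambda^N\leq4$, so $1\leq d_n\leq4$ and $U_{n-1}\asymp\sum_{j<n}\mu^j\asymp\min\{N,1/(1-\mu)\}$. By \eqref{D} and $\lambda-1\leq1$,
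\[
D_\theta\asymp1+v\min\{Ns(\theta),\ \lambda(\theta)-1\}.
\]
We have $s\leq\eps^2$ everywhere. On $[\eps/2,3\eps/2]$ we have $s\geq3\eps^2/4$ and, by concavity, $\lambda-1\geq(\Lambda-1)/4$. Thus $D_*\asymp1+v\min\{N\eps^2,\Lambda-1\}$, and $I_K\supset[\eps/2,3\eps/2]$ for an absolute $K$. Proposition~\ref{p2} gives \eqref{main}.

\smallskip\noindent\emph{Case 2: $\Lambda>N/(N-1)$.} Put $\bar u=1-1/\Lambda>1/N$ and
\[
J=\big\{\theta\in[0,2\eps]:\ \lambda(\theta)\geq\Lambda(1-\tfrac1{16N})\big\}.
\]
This is an interval containing $\alpha$, and $|J|\asymp W$ by Fact~\ref{f1}. Note that $G=F(\Lambda,\bar s)$.

We first bound $D_\theta$ from above. Let $k=|\theta-\alpha|/|J|$. If $k>1$, an endpoint of $J$ lies between $\alpha$ and $\theta$, and concavity gives
\begin{equation}\label{drop}
\lambda(\theta)\leq\Lambda\big(1-\tfrac{k}{16N}\big).
\end{equation}
For every $k$, the number $\tilde\lambda=(\Lambda+\lambda(\theta))/2$ therefore satisfies $\tilde\lambda^n\lesssim\Lambda^ne^{-k/64}$. Also $\tilde\lambda-1\asymp\Lambda-1$ and $s(\theta)\lesssim(1+k)^2\bar s$. By \eqref{DF},
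\begin{equation}\label{env}
D_\theta-1\lesssim(1+k)^2e^{-k/64}\,G .
\end{equation}
Next, on the middle third of $J$ we have $\theta\geq(\alpha+|J|)/6$ and $2\eps-\theta\geq(2\eps-\alpha+|J|)/6$, so $s\gtrsim\bar s$. There we also have $\lambda^n\asymp\Lambda^n$ and $\lambda-1\geq\frac{15}{16}(\Lambda-1)\geq\frac{15}{16N}$, whence $1-\lambda^{-n}\gtrsim1$. By \eqref{DF}, $D_\theta\gtrsim G$ on this middle third. Consequently $D_*\asymp1+G$, and $I_K$ contains the middle third of $J$ for an absolute $K$.

Suppose that $G\geq K_1$, where $K_1$ is a sufficiently large absolute constant. Then \eqref{env} forces $k\lesssim1$ on $I_K$. Hence $|I_K|\asymp W$ and $\max I_K\asymp\alpha+W$, and Proposition~\ref{p2} gives \eqref{main}.

Suppose instead that $G<K_1$. Then $D_\theta\asymp1$ on all of $[0,2\eps]$, and Proposition~\ref{p2} gives $\Dev\asymp1$. This agrees with \eqref{main} provided that $W\asymp\eps$. To check this, assume $W<\eps$. Then $W=\omega\geq\sqrt\Lambda/(2N)$ by Fact~\ref{f1}, so $\bar s\geq\eps W\geq(\eps/W)\Lambda/(4N^2)$. Applying \eqref{drop} at the end of $[0,2\eps]$ farther from $\alpha$, where $\lambda\geq1$, gives $\eps/|J|\leq16N\bar u$; this inequality is trivial if $k\leq1$ at that end. Using $\Lambda\geq e^{\bar u}$, we conclude that
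\[
G\geq\frac12\min\Big\{\Lambda^N,\ \frac{\Lambda^N\bar s}{(\Lambda-1)^2}\Big\}
\gtrsim\min\Big\{N\bar u,\ \frac\eps W\,\frac{e^{n\bar u}}{(N\bar u)^2}\Big\}\gtrsim\frac\eps W .
\]
Since $G<K_1$, it follows that $W\asymp\eps$.
\end{proof}

As $\eps\to0$ with $|a_0|\neq1$, we have $\log\Lambda/\log\lambda_2\to1$. For small thresholds, the true exponent is thus twice that of \cite{gr}. For fixed $a_0$, $v$ and $\eps$, \eqref{main} says that the probability has the exact order $N^\gamma\Lambda^{-N/2}$, where
\[
\begin{array}{c|ccccc}
&mx<-1&mx=-1&|mx|<1&mx=1&mx>1\\\hline
\gamma&1/2&1/4&-1/2&-1/4&-1/2
\end{array}
\]
Since the constants are absolute, \eqref{main} also describes the transitions between these cases, and it allows all parameters to vary with $N$. For example, for a random walk ($a_0=v=1$), uniformly in $1/N\leq\eps\leq1$,
\[
\P(\hat a_N>1+\eps)\asymp\frac{(1+2\eps)^{-N}}{\sqrt{N\eps}},\qquad
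\P(\hat a_N<1-\eps)\asymp\frac{(1-\eps/2)^{N/2}}{\sqrt{N\eps}}.
\]

\section{Variance bounds for stable AR(1) processes}\label{s:stable}

From now on $\beta=a_0^2$. When we use Proposition~\ref{p3}, the roots $\lambda,\mu$ are taken at $b=a_0$, and we write
\begin{equation}\label{notation}
r=\frac\mu\lambda,\qquad g=1-r,\qquad u=1-\frac1\lambda,\qquad\text{so that}\qquad s=\lambda u(1-\mu),\qquad ds=g\,d\lambda .
\end{equation}

\begin{theorem}\label{t2}
Let $|a_0|<1$ and let $\{y_t\}$ be stationary. For all $N\geq4$,
\begin{equation}\label{vs}
\frac{1-a_0^2}{N-1}-\frac{8+16a_0^2}{(N-1)^2}\ \leq\ \V\ \leq\ \frac1{N-3}-\frac{a_0^2}{N+1}+\frac{48a_0^2}{(N+5)^2}.
\end{equation}
Moreover, in the same range,
\begin{equation}\label{vs2}
\V\asymp\frac{1-a_0^2}{N}+\frac{\sqrt{1-a_0^2}}{N^{3/2}}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=1-\beta=1/v$. Since $\lambda\mu\leq1$ and $g=1-\mu+\mu u$, we have $u\leq1-\mu\leq g\leq2(1-\mu)$. Fact~\ref{f2}(i) gives $\ell\leq nu/(\lambda g)$, and hence $s\ell^2\leq n^2u^3/(\lambda g)$. By \eqref{vint},
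\begin{equation}\label{step}
\V\leq\frac12\int_1^\infty\Big(g+\frac{\beta n^2u^3}{\lambda}\Big)\frac{d\lambda}{\sqrt D}.
\end{equation}
We insert $g=1-\beta/\lambda^2$ and the bound $D\geq\lambda^n$ of Fact~\ref{f2}(i). With $\mathrm B$ the beta function, the right side is at most
\[
\frac1{n-2}-\frac\beta{n+2}+\frac{\beta n^2}2\,\mathrm B\big(4,\tfrac n2\big)
=\frac1{n-2}-\frac\beta{n+2}+\frac{48\beta n}{(n+2)(n+4)(n+6)}.
\]
Since $n(n+6)\leq(n+2)(n+4)$, the upper bound in \eqref{vs} follows.

For the lower bound, note that $\E[M^2]=\E[S]=nv$. By convexity, $S^{-2}\geq3(nv)^{-2}-2S(nv)^{-3}$. Together with \eqref{score} for $f(S)=S$, this gives
\[
\V\geq\frac1{nv}-\frac{2\big(\E[(S-nv)^2]+\partial_b^2\E_b[S]\big)}{(nv)^3}.
\]
Here $\E[(S-nv)^2]=2v^2\sum_{i,j}\beta^{|i-j|}\leq(2+2\beta)nv^3$. Also $\E_b[y_t^2]=vb^{2t-2}+\sum_{j<t-1}b^{2j}$. Expanding $v=\sum_i\beta^i$ shows that, at $b=a_0$,
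\[
\partial_b^2\E_b[y_t^2]\leq\sum_{j\geq1}2j(2j-1)\beta^{j-1}=(2+6\beta)v^3 .
\]
This completes the proof of \eqref{vs}.

For $\delta\geq48/n$, \eqref{vs2} follows from \eqref{vs}. So let $\delta<48/n$. We must show that $\V\asymp\sqrt\delta N^{-3/2}$. We have $1-\mu=\delta+\beta u\lesssim1/n+u$, and by \eqref{D},
\[
D\geq vsU_{n-1}=\frac{\lambda^nu(1-\mu)}\delta\sum_{j<n}r^j\gtrsim\frac{\lambda^nu(1-\mu)}{\delta\,(1/n+u)}.
\]
The bracket in \eqref{step} is at most $(1-\mu)(2+n^2u^2)$. Changing the variable to $u$, and using $n\geq3$, we get
\[
\V\lesssim\sqrt\delta\int_0^1\Big(\frac1n+u\Big)(1+n^2u^2)\,u^{-1/2}(1-u)^{n/2-2}\,du\lesssim\sqrt\delta\,n^{-3/2}.
\]
Conversely, take $\eps=1/(4N)$. By Fact~\ref{f1}, $\Lambda\leq(1+2\eps)^2\leq N/(N-1)$. Theorem~\ref{t1} then gives
\[
\V\geq\eps^2\,\Dev\gtrsim N^{-2}(1+v/N)^{-1/2}\gtrsim\sqrt\delta\,N^{-3/2}.\qedhere
\]
\end{proof}

The upper bound in \eqref{vs} is smaller than \eqref{old} for every $N\geq7$ and $|a_0|<1$. Indeed, both are affine in $a_0^2$ and the comparison at $a_0=0$ is clear. At $a_0^2=1$ ours is at most $52/((N-3)(N+1))$, while \eqref{old} equals $64/((N-6)(N+2))$. For large $N$ the gain is a factor of eight, and the lower bound shows that this is all that can be gained. By \eqref{vs2}, the Cram\'er--Rao value $(1-a_0^2)/N$ has the right order exactly when $1-a_0^2\gtrsim1/N$.

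\section{Variance bounds for unstable AR(1) processes}\label{s:unstable}

For an unstable pole, the term $\beta\ell^2$ that appears on both sides of \eqref{vint} dominates as $N$ grows. This is what yields the exact constant.

\begin{theorem}\label{t3}
Let $|a_0|\geq1$ and $y_0=0$, and put $\delta=1-a_0^{-2}$. For all $N\geq4$,
\begin{equation}\label{vu}
\delta^{3/2}\Big(\delta-\frac6{N-1}\Big)\ \leq\ \frac{\V}{\sqrt{\pi(N-1)/8}\ |a_0|^{3-N}}\ \leq\ \Big(\delta+\frac{12}{N-1}\Big)^{5/2}.
\end{equation}
Moreover, in the same range,
\begin{equation}\label{vu2}
\V\asymp\sqrt N\,|a_0|^{3-N}\,(\delta+1/N)^{5/2}.
\end{equation}
\end{theorem}

\begin{proof}
We integrate in the variable $t=1-\mu\in(0,1)$. Since $\lambda=\beta/\mu$, we have $u=1-\mu/\beta$ and $g=1-\mu^2/\beta$. Hence
\begin{equation}\label{ug}
\delta\leq u\leq\delta+t,\qquad u\leq g\leq\min\{1,\delta+2t\},\qquad\delta g\leq u^2 .
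\end{equation}
As $v=1$, we have $D=d_n\geq F:=w\lambda^N=\lambda^nt/g$. By \eqref{notation},
\[
F^{-1/2}\,ds=|a_0|^{3-N}\mu^{n/2-2}\,t^{-1/2}g^{3/2}\,dt .
\]
Let $B=\mathrm B(\frac32,\frac n2)$. The standard inequalities $z/\sqrt{z+1/2}\leq\Gamma(z+\frac12)/\Gamma(z)\leq\sqrt z$ give
\begin{equation}\label{beta}
\frac n{n+1}\sqrt{\frac{\pi n}8}\leq\frac{n^2B}4\leq\sqrt{\frac{\pi n}8}.
\end{equation}

\noindent\emph{Upper bound.} By Fact~\ref{f2}(ii), $\ell\leq(n-1)u/(\lambda g)$. Thus $s\beta\ell^2\leq n^2\mu tu^3/g^2$ and $s\ell\leq(n-1)tu^2/g\leq(n-1)t$. From \eqref{vint} and \eqref{ug},
\[
\frac{\V}{|a_0|^{3-N}}\leq\int_0^1\mu^{n/2-2}t^{-1/2}\Big[\Big(\frac12+\frac{(n-1)t}4\Big)(\delta+2t)^{3/2}+\frac{n^2}4\mu t\,(\delta+t)^{5/2}\Big]dt .
\]
The three terms are integrals against beta weights with parameters $(\frac12,\frac n2-1)$, $(\frac32,\frac n2-1)$ and $(\frac32,\frac n2)$. These weights have total masses $B\frac{n^2-1}{n-2}$, $B\frac{n+1}{n-2}$ and $B$. A beta variable with parameters $(p,q)$ has $L^3$ norm at most $(p+1)/(p+q)$, which is at most $5/n$ in all three cases. By Minkowski's inequality, the integral is at most
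\[
\frac{n^2B}4\Big[\frac3{n-2}\Big(\delta+\frac{10}n\Big)^{3/2}+\Big(\delta+\frac5n\Big)^{5/2}\Big]
\leq\frac{n^2B}4\Big(\delta+\frac{10}n\Big)^{3/2}\Big(\delta+\frac{14}n\Big),
\]
where we used $3/(n-2)\leq9/n$. The weighted arithmetic--geometric mean inequality and \eqref{beta} give the upper bound in \eqref{vu}.

\smallskip\noindent\emph{Lower bound.} We may assume that $c:=n\delta\geq6$. By Fact~\ref{f2}(ii) and $g\geq\delta$, we have $\partial_\beta D\geq(n-2/\delta)Fu/(\lambda g)$. Since $r\leq1/\beta\leq e^{-\delta}$,
\[
\frac DF=1+\frac ut\,\mu r^n\leq1+\Big(1+\frac\delta t\Big)e^{-c}.
\]
Also $u^3g^{-1/2}\geq\delta^{5/2}$ by \eqref{ug}. The left inequality in \eqref{vint} now gives
\[
\frac{\V}{|a_0|^{3-N}}\geq\frac{(n-2/\delta)^2}4\,\delta^{5/2}\int_0^1\mu^{n/2-1}t^{1/2}\Big[1+\Big(1+\frac\delta t\Big)e^{-c}\Big]^{-5/2}dt .
\]
Under the beta law with parameters $(\frac32,\frac n2)$, the mean of $1/t$ is $n+1$. By Jensen's inequality and \eqref{beta}, the right side is at least $\sqrt{\pi n/8}\,\delta^{5/2}$ times
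\[
\Big(1-\frac2c\Big)^2\frac n{n+1}\big(1+(2+c)e^{-c}\big)^{-5/2}\geq1-\frac5c-\frac52(2+c)e^{-c}\geq1-\frac6c .
\]
Here we used $6\leq c\leq n$. This proves \eqref{vu}.

\smallskip\noindent\emph{Uniform order.} In view of \eqref{vu}, it remains to prove $\V\gtrsim|a_0|^{3-N}N^{-2}$ when $n\delta<12$. We use $\V\geq\eps^2\Dev$, and by symmetry we may take $a_0<0$.

If $|a_0|\leq2$, then $\log\beta\leq4\delta$, so $|a_0|^N\asymp1$. For $\eps=1/N$, Fact~\ref{f1} gives $1\leq D_\theta\leq\Lambda^N\leq(|a_0|+2/N)^{2N}\lesssim1$. Hence $\Dev\asymp1$ by Proposition~\ref{p2}, as required.

If $|a_0|>2$, then $N\leq16$. For $\eps=|a_0|$ we have $x=0$, $\Lambda=1+a_0^2$, $W\asymp\alpha=\eps$ and $G\asymp|a_0|^{2N-2}$. Theorem~\ref{t1} gives $\eps^2\Dev\asymp|a_0|^{3-N}$.
\end{proof}

In particular, for a fixed pole with $|a_0|>1$,
\[
\V=\sqrt{\frac{\pi N}8}\ \frac{(a_0^2-1)^{5/2}}{|a_0|^{N+2}}\ \big(1+O(1/N)\big).
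\]
This is far larger than the typical squared error, which has order $|a_0|^{-2N}$ \cite{white58}. Theorem~\ref{t1} explains the difference: with probability of order $\sqrt N|a_0|^{-N}$, the estimate is displaced toward the origin by a fixed amount.

\section{Conclusions}\label{s:concl}

We have determined the deviation probability of least squares in the Gaussian AR(1) model up to an absolute factor, uniformly in the pole, the threshold and the sample size. We have done the same for the variance of stationary processes and of unstable processes started at zero, and there we also found the exact leading constants. The constants in \eqref{explicit}, \eqref{vs} and \eqref{vu} are explicit, while those implied by $\asymp$ have not been evaluated. The proofs use Gaussian noise and a second order recursion for the determinant, so other noise laws and higher model orders would need further ideas.

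\section{Supplementary material}\label{s:supp}

We now prove the three statements that were used above without proof.

\begin{fact}[The peak of $\lambda$]\label{f1}
The function $\lambda(\theta)$ is concave on $[0,2\eps]$, and its maximum is $\lambda(\alpha)=\Lambda\leq(\max\{1,|a_0|\}+2\eps)^2$. If $\Lambda>N/(N-1)$, then $\omega\geq\sqrt\Lambda/(2N)$, and the interval $J$ on which $\lambda(\theta)\geq z_0:=\Lambda(1-\frac1{16N})$ has length $|J|\asymp W$.
\end{fact}

\begin{proof}
Put $h=\theta-\eps\in[-\eps,\eps]$, so that $b=x+h$ and $s=\eps^2-h^2$. Then $p=1+b^2+s$ is affine in $h$, and $p\pm2b\geq0$. Hence $\lambda=\frac12\big(p+\sqrt{(p-2b)(p+2b)}\big)$ is concave. Since $\mu\leq1$, for $z>1$ we have $\lambda\geq z$ if and only if
\[
\chi(z):=z^2-pz+b^2=\big(h-x(z-1)\big)^2+z\big((z-1)(1-x^2)-\eps^2\big)\leq0 .
\]
This condition is invariant under $(x,h)\mapsto(-x,-h)$, so we may assume $x\geq0$ when studying it.

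\smallskip\noindent\emph{Suppose that $mx\leq1$}, that is, $x\eps\leq1-x^2$. Then
\[
\chi(z)=\big(h-x(z-1)\big)^2-z(1-x^2)(\Lambda-z).
\]
So $\lambda\leq\Lambda$, with equality at $h_0=x(\Lambda-1)=\alpha-\eps\in[0,\eps]$. We have $\Lambda-1\leq2\eps$ if $x\geq\frac12$, and $\Lambda-1\leq\frac43\eps^2$ otherwise. In both cases $\Lambda\leq(1+2\eps)^2$.

Now let $\Lambda>N/(N-1)$. From $x\eps\leq1-x^2$ we get $x^2\Lambda\leq1$. Thus $1-x^2>1/N$ and $\omega\geq\Lambda/N$. The set of real $h$ with $\chi(z_0)\leq0$ is an interval whose half-length lies between $\omega/5$ and $\omega/4$. Its center is at distance $x\Lambda/(16N)\leq\omega/16$ from $h_0$. Intersecting with $[-\eps,\eps]$ gives $|J|\asymp\min\{\eps,\omega\}$.

\smallskip\noindent\emph{Suppose that $mx>1$.} With $\eta=\eps-h\in[0,2\eps]$,
\[
\chi(z)=\eta^2+2\eta(xz-m)-(z-1)(m^2-z).
\]
This is positive for $z>m^2$, and it vanishes at $z=m^2$, $\eta=0$. So the maximum is $m^2\leq(|a_0|+2\eps)^2$, and it is attained at $\theta=\alpha$.

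Now let $\Lambda>N/(N-1)$. Put $A=m(mx-1)$ and $T=\Lambda(\Lambda-1)/N$, so that $\omega=T/(A+\sqrt T)$. We have $\sqrt T\geq\Lambda/N$ and $A\leq m(\Lambda-1)$, which give $\omega\geq\sqrt\Lambda/(2N)$. At $z=z_0$, the coefficients $A'=xz_0-m=A-\frac{A+m}{16N}$ and $T'=(z_0-1)(\Lambda-z_0)$ satisfy
\[
\frac A2-\frac{\sqrt T}{16}\leq A'\leq A,\qquad\frac T{25}\leq T'\leq\frac T{16}.
\]
The positive root of $\eta^2+2A'\eta-T'$ is therefore $T'/(A'+\sqrt{A'^2+T'})\asymp\omega$. Again $|J|\asymp\min\{\eps,\omega\}$.
\end{proof}

\begin{fact}[Sensitivity to the pole]\label{f2}
Let $s>0$ and $n\geq2$, and use the notation \eqref{notation}.
\begin{itemize}
\item[(i)] If $\beta<1$ and $v=1/(1-\beta)$, then $D\geq\lambda^n$ and $\ell\leq nu/(\lambda g)$.
\item[(ii)] If $v=1$ and $F=w\lambda^N$, then $\displaystyle\Big(n+1-\frac2g\Big)\frac{Fu}{\lambda g}\leq\partial_\beta D\leq(n-1)\frac{Fu}{\lambda g}$.
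\end{itemize}
\end{fact}

\begin{proof}
Let $P(\zeta)=1-(1+\beta+s)\zeta+\beta\zeta^2=(1-\lambda\zeta)(1-\mu\zeta)$. The recursion in Proposition~\ref{p1} gives the first two of the following series, and differentiation gives the third:
\begin{equation}\label{gf}
\sum_kU_k\zeta^k=\frac1P,\qquad\sum_kd_k\zeta^k=\frac{1-\beta\zeta}P,\qquad\sum_k\partial_\beta d_k\,\zeta^k=\frac{s\zeta^2}{P^2}.
\end{equation}

For (ii), the third series yields
\[
\partial_\beta d_n=s\lambda^{n-2}\sum_{j=0}^{n-2}(j+1)(n-1-j)r^j .
\]
The sum is at most $(n-1)/g^2$. Extending it to all $j\geq0$ adds only nonpositive terms, and gives $(n+1-2/g)/g^2$. It remains to note that $s\lambda^{n-2}/g^2=Fu/(\lambda g)$.

For (i), put $\kappa=r(\lambda-1)/(1-\mu)$ and $\rho=\sqrt r$. Since $\lambda\mu\leq1$, we have $\kappa\leq\mu\leq\rho<1$. Also $d_j=w\lambda^{j+1}(1+\kappa r^j)$. As $v-1=v\beta$, \eqref{D} gives
\[
D=v(d_n-\beta d_{n-1})=vw\lambda^{n+1}(1-\mu)(1-\kappa^2r^{n-1}).
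\]
Thus $D/\lambda^n$ is nondecreasing in $n$. For $n=1$ we have $D=1+vs\geq\lambda$, because $\mu\leq\beta$. Hence $D\geq\lambda^n$.

With $v$ held fixed, $\partial_\beta D$ is the coefficient of $\zeta^n$ in $(v-(v-1)\zeta)s\zeta^2/P^2=vs\zeta^2(1-\beta\zeta)/P^2$. By \eqref{gf}, this coefficient is $vs\sum_{j=0}^{n-2}d_jU_{n-2-j}$. Dividing by $D$,
\[
\ell=\frac u{\lambda g}\cdot\frac{\sum_{j=0}^{n-2}(1+\kappa r^j)(1-r^{n-1-j})}{1-\kappa^2r^{n-1}}.
\]
The last fraction increases with $\kappa$. At $\kappa=\rho$ its denominator is $1-\rho^{2n}$, and its numerator is
\[
(n-1)(1-\rho^{2n-1})+(1-\rho)\sum_{j=0}^{n-2}\rho^{2j+1}\leq n(1-\rho^{2n}).\qedhere
\]
\end{proof}

\subsection{Auxiliary results}

\begin{proposition}[Centered Gaussian quadratic forms]\label{p4}
Let $X=\frac12\sum\nu_i\xi_i^2$ be a finite sum, with independent standard normal $\xi_i$. Suppose that $\nu_i>-1$, $\sum\nu_i=0$ and $\tau^2=\sum\nu_i^2>0$. Then $\E[e^{-X}\mathbf 1_{X>0}]\asymp1/(1+\tau)$.
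\end{proposition}

\begin{proof}
Every self-decomposable law on $\mathbb R$ is unimodal \cite{yamazato}. Gamma laws are self-decomposable, and so are linear combinations of independent gamma variables. Hence the density of $X$ is nondecreasing up to a mode and nonincreasing after it.

The variable $Y=X/\tau$ has mean $0$, variance $\frac12$ and fourth moment at most $\frac{15}4$. By H\"older's inequality, $\E[Y^+]=\E[Y^-]\gtrsim1$. The Paley--Zygmund and Chebyshev inequalities then give absolute constants $0<c<C$ such that $\P(c<Y<C)\gtrsim1$ and $\P(-C<Y<-c)\gtrsim1$. By unimodality, the density of $Y$ is $\gtrsim1$ on $[-c,c]$. Therefore $\E[e^{-X}\mathbf 1_{X>0}]\gtrsim\int_0^ce^{-\tau y}dy\asymp1/(1+\tau)$.

For the upper bound, let $c_0\leq\frac12$ be a small absolute constant. We may assume $\tau\geq2/c_0$, and it suffices to show that the density of $X$ is $\lesssim1/\tau$ on $(0,\infty)$. Order the coefficients so that $|\nu_1|\geq|\nu_2|\geq\cdots$, and let $\tau_1^2=\tau^2-\nu_1^2$. There are three cases.
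\begin{itemize}
\item Let $\tau_1\leq c_0\tau$. Then $|\nu_1|\asymp\tau$ and $|\nu_1|>1$, so $\nu_1>0$. We have $2X/\nu_1=\xi_1^2-1+Z$ with $\E[Z^2]\leq3c_0^2$. The variable $\xi_1^2-1$ lies in $[-1.2,-0.7]$ with probability above $0.4$, and in $[-0.7,-0.2]$ with probability below $0.25$. For small $c_0$, the first interval is thus also the more likely one for $2X/\nu_1$. The mode of $2X/\nu_1$ is then at most $-0.2$, so its density on $(0,\infty)$ is at most $5$.
\item Let $\tau_1>c_0\tau$ and $|\nu_2|>\tau_1/\sqrt3$. Then $|\nu_1|\geq|\nu_2|>1$, so both coefficients are positive. The density of $\frac12(\nu_1\xi_1^2+\nu_2\xi_2^2)$ is at most $(\nu_1\nu_2)^{-1/2}\lesssim1/\tau$, and adding independent terms preserves this bound.
\item Let $\tau_1>c_0\tau$ and $|\nu_2|\leq\tau_1/\sqrt3$. By concavity of the logarithm,
\[
|\E[e^{\mathrm{i}zX}]|\leq\prod_{i\geq2}(1+\nu_i^2z^2)^{-1/4}\leq(1+\tau_1^2z^2/3)^{-3/4}.
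\]
Fourier inversion shows that the density is $\lesssim1/\tau_1\lesssim1/\tau$.\qedhere
\end{itemize}
\end{proof}

\end{document}
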